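\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{leftmargin=2em,itemsep=2pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ac}{\mathbf{a}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\Bbar}{\mathcal{B}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sign}{\operatorname{Sign}}

\begin{document}

\title{Escape from the Conic Field of View of a Reeds--Shepp Pursuer:\\ A Short Proof of the Game Value\\ for a Slower or Equally Fast Evader}
\author{Claude}
\date{Autonomous unpublished manuscript}
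\maketitle

\begin{abstract}
We give a short proof of Ruiz's solution of the game in which an omnidirectional evader tries to leave, as early as possible, the conic field of view of a Reeds--Shepp pursuer. For half-angle $0<\alpha<\pi/2$ and speed ratio $\sin\alpha<\nu\le1$, the theorem says that both values in nonanticipative strategies equal an explicit escape time, except at one corner state, where one is finite and the other infinite. We describe the escape time by a one-parameter family of cones and obtain the guarantees of both players from one differential identity. The evader uses a control that is open-loop in the pursuer's frame. The pursuer keeps the state in a moving cone, and may steer arbitrarily in a strip around the front axis whose width is proportional to the initial height of the state above the apex of that cone. The corner is the only state at which this width can vanish. The proof needs no field of characteristics, no regularity of the escape time and no limit of sampled trajectories. We also recover both optimal feedback laws.
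\end{abstract}

\section{Introduction}\label{sec:intro}
A car with a forward-looking sensor loses its target when the target crosses an edge of the field of view. We consider a field of view that is an unbounded cone of half-angle $0<\alpha<\pi/2$. The pursuer is the car of \citet{reeds1990}, which has a minimum turning radius and can reverse. The evader moves in any direction, with maximum speed $\nu$ times that of the car. The payoff is the time at which it leaves the cone.

Surveillance--evasion games are usually treated with the characteristics of \citet{isaacs1965}; see \citet{lewin1975} for a circular sensor and \citet{lewin1979} for a conic sensor on a forward-only car. The present game was solved for $\nu\le1$ by \citet{ruiz2026a}, and all the formulas for its solution come from that paper. The proof there covers the escape region by characteristics, verifies a feedback for each player, and passes to the strategy values by sampling both feedbacks. For the pursuer, the last step uses weak limits of controls and a separate study of trajectories on the barrier, across which the escape time jumps to $+\infty$. Later papers treat a faster evader \citep{ruiz2026b} and a differential-drive pursuer \citep{ruiz2027}, again starting from characteristics.

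Our contribution is a simpler proof of Theorems~1 and~2 of \citet{ruiz2026a}, under the same hypotheses. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item If $\nu\le\sin\alpha$, both strategy values $V_E$ and $V_P$ are infinite on the cone; if $\nu>1$, both are finite (Proposition~\ref{prop:kind}).
\item If $\sin\alpha<\nu\le1$, the escape time $W$ is the parameter at which an explicit family of cones $K_\tau$, $0\le\tau\le\tau_I$, first ceases to contain the state (Proposition~\ref{prop:dart}). Each player has a feedback that guarantees $W$ (Theorem~\ref{thm:feedback}).
\item In the same range, $V_E=V_P=W$ except at the apex $c$ of the last cone, where $V_E(c)=\tau_I$ and $V_P(c)=+\infty$ (Theorem~\ref{thm:value}, the main theorem).
\end{enumerate}
The new step is Lemma~\ref{lem:pursuer}: the pursuer's guarantee holds exactly even if it steers wrongly in a strip around the axis. This one statement covers the ideal relay and the sampled relay, and it applies alike to the escape region, the barrier and the holding region.

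The other ideas have earlier sources. \citet[Lemma~7]{ruiz2026a} uses the function $G$ below to certify an escape from $c$, choosing the side from the germ of the pursuer's control. Lemma~\ref{lem:evader} runs that argument from every escape state; \citet{ruiz2026b} also lets the evader commit to a heading when $\nu>1$. The proofs of Lemma~\ref{lem:relay} and Proposition~\ref{prop:kind} follow \citet{ruiz2026a}. Keeping the state in a moving set, and reading a value from an open-loop problem, are in the spirit of the stable bridges and program constructions of \citet{krasovskii1988}. Beyond calculus and Carath\'eodory differential equations, the only result used without proof is the basic existence theorem for differential inclusions.

Sections~\ref{sec:problem} and~\ref{sec:kind} state the game and dispose of the cases $\nu\le\sin\alpha$ and $\nu>1$. Section~\ref{sec:slow} proves the main theorem, and Section~\ref{sec:compare} compares the two proofs. Appendix~\ref{app:relay} shows that the relay is well defined. Appendix~\ref{app:feedback} treats the evader's feedback, which the main theorem does not need.

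\section{Problem formulation}\label{sec:problem}
We use the reduced model of \citet{ruiz2026a}, in units in which the pursuer's maximum speed and minimum turning radius equal $1$.

\paragraph{Reduced frame}
The state $\x=(x,y)$ is the evader's position seen from the pursuer, with $y$ measured forward and $x$ to the right. It obeys
\begin{equation}\label{eq:dyn}
\dot x=u_x+\omega y,\qquad \dot y=u_y-v-\omega x .
\end{equation}
The evader's control $\uu=(u_x,u_y)$ and the pursuer's control $\ac=(v,\omega)$ are measurable functions with $\|\uu\|\le\nu$ and $|\omega|\le|v|\le1$. Trajectories start at $\x_0=(x_0,y_0)$ and are defined for all $t\ge0$. The reflection $(x,u_x,\omega)\mapsto(-x,-u_x,-\omega)$ preserves the dynamics.

\paragraph{Cone, payoff and values}
The field of view and the payoff are
\[
K=\{\x:\ y\ge|x|\cot\alpha\},\qquad J(\uu,\ac)=t_f=\inf\{t\ge0:\ \x(t)\notin K\},
\]
with $\inf\emptyset=+\infty$. A strategy maps the opponent's controls to one's own. It is nonanticipative if, for every $s$, inputs that agree almost everywhere (a.e.) on $[0,s]$ give outputs that agree a.e.\ on $[0,s]$ \citep{elliott1972,bardi1997}. With $A$ and $B$ ranging over the nonanticipative strategies of the evader and of the pursuer,
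\[
V_E(\x_0)=\inf_A\sup_{\ac}J(A[\ac],\ac),\qquad V_P(\x_0)=\sup_B\inf_{\uu}J(\uu,B[\uu]).
\]

\paragraph{The relay}
The \emph{relay} is the pursuer feedback $v=-1$, $\omega\in-\Sign(x)$, where $\Sign(x)=\{\sgn x\}$ for $x\ne0$ and $\Sign(0)=[-1,1]$. This is the law $\omega=-\sgn x$ in the sense of \citet{filippov1988}.

\begin{lemma}[Relay strategy]\label{lem:relay}
Let $\nu\le1$ and $y_0>0$. For every evader control the relay has exactly one trajectory on $[0,\infty)$. Its turn rate is measurable and depends nonanticipatively on the evader's control.
\end{lemma}
The proof is in Appendix~\ref{app:relay}.

\section{Game of kind}\label{sec:kind}
Outside the range $\sin\alpha<\nu\le1$, a constant control decides whether escape is possible.

\begin{proposition}[Very slow and fast evaders]\label{prop:kind}
Let $\x_0\in K$. (a) If $\nu\le\sin\alpha$, then $V_E(\x_0)=V_P(\x_0)=+\infty$. (b) If $\nu>1$, both values are at most $\|\x_0\|/((\nu-1)\cos\alpha)$.
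\end{proposition}
\begin{proof}
(a) Under $\ac=(-1,0)$, both functions $y\sin\alpha\pm x\cos\alpha$ have derivative at least $\sin\alpha-\nu\ge0$, so they stay nonnegative.

(b) Let $\uu=(0,-\nu)$. At the origin $\dot y=-\nu-v<0$, so the times spent there form a null set. Elsewhere in $K$, $\frac{d}{dt}\|\x\|=-(\nu+v)y/\|\x\|\le-(\nu-1)\cos\alpha$.
\end{proof}
Part (b) is not used below; \citet[Proposition~3]{ruiz2026a} has a sharper bound, without the factor $\cos\alpha$.

\section{Synthesis for the slower or equally fast evader}\label{sec:slow}
From now on $\sin\alpha<\nu\le1$. We define the escape time through a family of cones, identify it with that of \citet{ruiz2026a}, and prove one guarantee for each player.

\subsection{A family of cones}
For a parameter $\tau$, which will be the time to go, write
\[
\theta=\alpha+\tau,\quad S=\sin\theta,\quad C=\cos\theta,\quad q=\cos\alpha-\nu\tau,\quad y_D(\tau)=\frac{C-q}{S},
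\]
and
\begin{equation}\label{eq:G}
G(\tau;\x)=(x+1)C-yS-q=xC-(y-y_D)S .
\end{equation}
Put $\n(\tau)=(C,-S)$ and $\psi=xS+yC$. Then $G_\tau=\nu-S-\psi$, and~\eqref{eq:dyn} gives $C\dot x-S\dot y=\n\cdot\uu+vS+\omega\psi$. Hence, for every absolutely continuous $\tau(t)$,
\begin{equation}\label{eq:key}
\frac{d}{dt}G(\tau(t);\x(t))=(\n\cdot\uu-\nu)+(1+v)S+(1+\omega)\psi+(1+\dot\tau)G_\tau\quad\text{a.e.}
\end{equation}
The first term is never positive, and the evader cancels it with $\uu=\nu\n$. The pursuer cancels the next two with $\ac=(-1,-1)$. Since $G(0;\x)$ is the signed distance beyond the line of the right edge of $K$, the inequality $G(T;\x_0)>0$ means that the evader can be across that line at time $T$ if the pursuer plays $(-1,-1)$ throughout.

\begin{lemma}[Height of the apex]\label{lem:apex}
The derivative $y_D'$ has a first positive zero $\tau_I$, and $\alpha+\tau_I<\arcsin\nu$. On $[0,\tau_I]$ the function $y_D$ increases strictly from $0$ to $y_I:=y_D(\tau_I)$, and
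\begin{equation}\label{eq:apex}
y_D\le\frac{\nu-S}{C}<\nu C,
\end{equation}
with equality on the left at $\tau_I$.
\end{lemma}
\begin{proof}
We have $y_D(0)=0$ and $(Sy_D)'=\nu-S$, that is, $Sy_D'=\nu-S-Cy_D$. Thus $y_D'(0)>0$. As $\theta\uparrow\arcsin\nu$, the function $Sy_D$ increases to a positive limit, whereas $(\nu-S)/C\to0$; for $\nu=1$ this quotient is $C/(1+S)$. So $y_D'$ becomes negative before $\theta$ reaches $\arcsin\nu$. The left inequality in~\eqref{eq:apex} is $y_D'\ge0$, and the right one is $\nu S<1$.
\end{proof}

For $0\le\tau\le\tau_I$ let
\[
K_\tau=\{\x:\ G(\tau;(|x|,y))\le0\}=\{\x:\ y\ge y_D(\tau)+|x|\cot\theta\},
\]
the cone with half-angle $\theta$ and apex $(0,y_D(\tau))$. In particular $K_0=K$. For $\x\in K$ define
\begin{equation}\label{eq:W}
W(\x)=\inf\{\tau\in[0,\tau_I]:\ \x\notin K_\tau\}.
\end{equation}
The \emph{holding region} is $\Hset=\bigcap_\tau K_\tau=\{W=+\infty\}$, the \emph{escape region} is $\Eset=K\setminus\Hset$, and the \emph{corner} is $c=(0,y_I)$. Because $y_D$ increases strictly, the apex of $K_\tau$ has $W=\tau$ when $\tau<\tau_I$, and the last apex $c$ lies in $\Hset$.

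\subsection{The barrier and the escape region}
\citet{ruiz2026a} defines these objects differently. Let $\rho_B=\nu-\sin\alpha$ and $\Gamma(\tau)=\nu S-1+qC$. The barrier consists of the arc
\[
\Bbar_+=\{(\Gamma,\ \nu C-qS):\ 0\le\tau\le\tau_I\}
\]
and its mirror image, with $\tau_I$ the first positive zero of $\Gamma$. The escape region is the dart formed by the points of $K$ strictly below the barrier, and in its right half the escape time is the first nonnegative root of $G(\cdot\,;\x)$. Since $\Gamma=S^2y_D'$, the two definitions of $\tau_I$ agree. The next proposition shows that the others agree too.

\begin{proposition}[The dart and the scalar equation]\label{prop:dart}
(i) $\Bbar_+$ is a graph over $0\le x\le\rho_B\sin\alpha$ that joins $c$ to $\rho_B(\sin\alpha,\cos\alpha)$, and $\Eset$ is the dart. (ii) Let $x\ge0$ and $\tau\in[0,\tau_I]$. Then $\x\in\Eset$ and $W(\x)=\tau$ if and only if $G(\tau;\x)=0<G_\tau(\tau;\x)$. In that case $\tau<\tau_I$, and $\tau$ is the first nonnegative root of $G(\cdot\,;\x)$.
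\end{proposition}
\begin{proof}
On $[0,\tau_I]$ we have $\Gamma\ge0$, so $qC\ge1-\nu S>0$. Hence $q>0$ and $\Gamma'=-qS<0$, and $\Gamma$ decreases from $\rho_B\sin\alpha$ to $0$. Fix $x\ge0$ and let $f(\tau)=y_D+x\cot\theta$ be the height of $\partial K_\tau$ over $x$. Then
\[
G=S(f-y),\qquad f'=(\Gamma-x)/S^2,
\]
and $\x\in\Eset$ means $f(0)\le y<\max f$. If $x\ge\rho_B\sin\alpha$, then $f'\le0$ and there is no such $y$. Otherwise $x=\Gamma(\sigma)$ for one $\sigma\in(0,\tau_I]$, with $f'>0$ before $\sigma$ and $f'<0$ after it. So $\max f$ is the value at $\sigma$ of $y_D+\Gamma C/S=\nu C-qS$, the height of the barrier. This proves (i). Moreover, $W(\x)$ is then the unique solution of $f(\tau)=y$ in $[0,\sigma)$, which is exactly the set where $f'>0$. As $G_\tau=Sf'$ at a root, (ii) follows.
\end{proof}

\subsection{The guarantees of the two players}
Both guarantees come from~\eqref{eq:key} with a prescribed clock $\tau(t)$.

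\begin{lemma}[Pursuer with a dead zone]\label{lem:pursuer}
Let $\x_0\in K$, $0\le T<W(\x_0)$ and $\bar T=\min\{T,\tau_I\}$, and let
\begin{equation}\label{eq:delta}
0\le\delta\le\frac{y_0-y_D(\bar T)}{T+\cot\alpha}.
\end{equation}
Suppose that, a.e.\ on $[0,T]$, the pursuer plays $v=-1$, with $\omega=-\sgn x$ whenever $|x|>\delta$. Then $\x(t)\in K$ on $[0,T]$, whatever the evader does.
\end{lemma}
Note that $\x_0\in K_{\bar T}$ by~\eqref{eq:W}, so $\delta=0$ is always allowed.
\begin{proof}
The hypotheses persist when $T$ is decreased, so it suffices to show $\x(T)\in K$. Let $\tau(t)=\min\{T-t,\tau_I\}$ and $L(t)=G(\tau(t);(|x(t)|,y(t)))$. Then $L$ is absolutely continuous and $L(0)\le0$. We show that $\dot L\le0$ a.e.\ on $\{L>0\}$. This gives $L(T)\le0$, which is the claim.

Since $\nu\le1$, we have $\dot y=u_y+1-\omega x\ge-\delta$. By~\eqref{eq:delta},
\begin{equation}\label{eq:height}
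y(t)\ge y_D(\bar T)+\delta\cot\alpha\ge y_D(\tau(t))+\delta\cot(\alpha+\tau(t)).
\end{equation}
Hence $L>0$ forces $|x|>\delta$, and by reflection we may take $x>\delta$. There $v=\omega=-1$, so~\eqref{eq:key} gives $\dot L\le(1+\dot\tau)G_\tau$. For $t>T-\tau_I$ we have $\dot\tau=-1$, and the bound is zero. For $t<T-\tau_I$ we have $\tau=\tau_I$, and $y\ge y_I$ by~\eqref{eq:height}. Then $G_\tau=\nu-S-xS-yC\le\nu-S-y_IC=0$ by Lemma~\ref{lem:apex}.
\end{proof}

\begin{lemma}[Open-loop evader]\label{lem:evader}
Let $\x_0\in K$ with $x_0\ge0$, and let $0<T\le\tau_I$. Let the evader play $\uu_T(t)=\nu\,\n(T-t)$ on $[0,T]$, and $0$ afterwards. Then $t_f<T$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $G(T;\x_0)>0$, and the pursuer's control is arbitrary;
\item $\x_0=c$, $T=\tau_I$, and there is no $\varepsilon>0$ with $\omega=-1$ a.e.\ on $(0,\varepsilon)$.
\end{enumerate}
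\end{lemma}
\begin{proof}
Suppose $t_f\ge T$. As $K$ is closed, $\x(t)\in K$ on $[0,T]$, and so $y\ge0$ there. Let $L(t)=G(T-t;\x(t))$. In both cases $L(0)\ge0$, and by~\eqref{eq:key}
\begin{equation}\label{eq:Ldot}
\dot L=(1+v)S+(1+\omega)\psi .
\end{equation}
Both terms are nonnegative while $x\ge0$.

Let $t_1\le T$ be maximal with $x\ge0$ on $[0,t_1]$. If $t_1<T$, then $x(t_1)=0$ and $L(t_1)\ge0$, so $y\le y_D<\nu C$ at $t_1$ by~\eqref{eq:G} and~\eqref{eq:apex}. Hence $\dot x\ge\nu C-y>0$ a.e.\ just after $t_1$, which contradicts maximality. So $t_1=T$, and $L$ is nondecreasing on $[0,T]$.

But $L(T)\le0$, because $\x(T)\in K$. Therefore $L\equiv0$, which excludes (a). It also gives $(1+\omega)\psi=0$ a.e. This excludes (b), where $\psi>0$ near $t=0$.
\end{proof}

\subsection{Verification}
We state the result first for feedbacks and then for the strategy values.

\begin{theorem}[Feedback guarantees]\label{thm:feedback}
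Let $\sin\alpha<\nu\le1$.
\begin{enumerate}[label=(\roman*)]
\item From every $\x_0\in K$, the relay gives $t_f\ge W(\x_0)$ against every evader control.
\item From every $\x_0\in\Eset$ with $x_0\ge0$, the feedback $\uu=\nu\,\n(W(\x))$ keeps $x\ge0$ until the exit and gives $t_f\le W(\x_0)$ against every pursuer control. Here $W$ is continued beyond $\Eset\cap\{x\ge0\}$ as a simple root of $G$. For $x_0\le0$ the mirror statement holds.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i) there is nothing to prove at the origin, where $W=0$. Elsewhere Lemma~\ref{lem:relay} provides the trajectory, and Lemma~\ref{lem:pursuer} applies with $\delta=0$ and every $T<W(\x_0)$. Part (ii) is proved in Appendix~\ref{app:feedback} and is not used below.
\end{proof}

\begin{theorem}[Value of the game]\label{thm:value}
If $\sin\alpha<\nu\le1$, then $V_P=W$ on $K$, $V_E=W$ on $K\setminus\{c\}$, and
\[
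V_E(c)=\tau_I<V_P(c)=+\infty .
\]
If $\nu\le\sin\alpha$, both values are $+\infty$ on $K$.
\end{theorem}
\begin{proof}
The last statement is Proposition~\ref{prop:kind}(a). Let $\sin\alpha<\nu\le1$.

\emph{$V_E\le W$ and $V_P\le W$.} We may assume $\x_0\in\Eset$ and $x_0\ge0$. By~\eqref{eq:W} there are $T\in(0,\tau_I]$ arbitrarily close to $W(\x_0)$ with $G(T;\x_0)>0$. By Lemma~\ref{lem:evader}(a), $J(\uu_T,\ac)<T$ for all $\ac$. The control $\uu_T$ serves both as a constant strategy and as a reply to any pursuer strategy, so both values are at most $T$.

\emph{$V_E(c)\le\tau_I$.} If $\omega=-1$ a.e.\ on some interval $(0,\varepsilon)$, let the evader play the mirror image of $\uu_{\tau_I}$; otherwise let it play $\uu_{\tau_I}$. Two pursuer controls that agree a.e.\ on some $[0,s]$, $s>0$, lead to the same choice, so this strategy is nonanticipative. In the second case Lemma~\ref{lem:evader}(b) gives $t_f<\tau_I$. In the first case $\omega$ is not a.e.\ $+1$ on any initial interval, and the reflected lemma gives the same bound.

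\emph{$V_P\ge W$.} This is trivial at the origin. Elsewhere the relay is a nonanticipative strategy by Lemma~\ref{lem:relay}, and Theorem~\ref{thm:feedback}(i) applies. In particular $V_P(c)=+\infty$.

\emph{$V_E\ge W$ off $c$, and $V_E(c)\ge\tau_I$.} Let $0\le T<W(\x_0)$, and if $\x_0=c$ let also $T<\tau_I$. Then $\x_0$ lies in $K_{\bar T}$ and is not its apex: that apex has $W=T$ if $T<\tau_I$, and it is $c$ otherwise. Hence $y_0>y_D(\bar T)$, and we can fix $\delta>0$ satisfying~\eqref{eq:delta}.

By~\eqref{eq:dyn}, $\frac{d}{dt}\|\x\|\le2$, so $|\dot x|\le M:=1+\|\x_0\|+2T$ on $[0,T]$ for all controls. Put $h=\delta/M$. Given an evader strategy $A$, define
\[
\ac=(-1,-\sgn x(kh))\quad\text{on }[kh,(k+1)h),\qquad k=0,1,\dots,
\]
where $\x(\cdot)$ is the trajectory of $(A[\ac],\ac)$. This is a valid recursion, because by nonanticipativity $\x(kh)$ depends only on the values of $\ac$ before $kh$. If $t\le T$ and $|x(t)|>\delta$, then $x$ had the same sign at the last sampling time. So Lemma~\ref{lem:pursuer} applies, and $J(A[\ac],\ac)\ge T$. Thus $V_E(\x_0)\ge T$, and we take the supremum over $T$.
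\end{proof}

\begin{remark}[Information pattern]
Off the corner, each player can guarantee $W$ to any precision, or any finite horizon where $W=+\infty$, without reacting to the opponent's current control. The pursuer needs only the sign of $x$ at multiples of the explicit period $h$. The evader needs only $\x_0$ and a clock, although its control is expressed in the pursuer's frame, so executing it on the ground requires the pursuer's heading. At $c$, for $T\ge\tau_I$, the bound~\eqref{eq:delta} leaves only $\delta=0$. The ideal relay meets this requirement and a sampled one need not, which accounts for the gap between the two values.
\end{remark}

\section{Comparison with the proof by characteristics}\label{sec:compare}
The original proof differentiates $W$ along trajectories. The gradient of $W$ is $-\n/G_\tau$, which blows up at the barrier, and $W$ has a kink on the axis and an infinite jump at the barrier. Each of these has to be controlled for the exact feedbacks and again for the sampled ones. The proof of Theorem~\ref{thm:value} above differentiates the smooth function $G$ along a prescribed clock and never divides by $G_\tau$. The kink of $|x|$ is harmless, since~\eqref{eq:height} gives $L\le0$ on the axis. The barrier enters only in Proposition~\ref{prop:dart}, which translates~\eqref{eq:W} into the original description. Table~\ref{tab:compare} matches the steps.

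\begin{table}[!htbp]
\centering\small
\caption{Steps in the proof of the value theorem. The left column uses the numbering of \citet{ruiz2026a}.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Proof by characteristics & This paper\\
\midrule
Primaries, closure of the barrier, injectivity and coverage of the chart (Propositions 2, 5, 6) & Signs of $y_D'$ and $f'$ (Lemma~\ref{lem:apex}, Proposition~\ref{prop:dart})\\
Relay verification, boundary behaviour of $W$, invariance by signed distances, semicontinuous envelope, weak-$*$ limits (Theorem 1(i), Lemmas 2--5) & Lemma~\ref{lem:pursuer}\\
Evader feedback, its sampled version, corner certificate (Theorem 1(ii), Lemmas 6, 7) & Lemma~\ref{lem:evader}\\
Well-posed relay, pairing of sampled controls with strategies, choice of side at $c$ & Retained\\
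\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion and future work}
For $\sin\alpha<\nu\le1$, the value of the game follows from the identity~\eqref{eq:key} and the monotonicity of the apex height $y_D$. The same argument gives an explicit sampling period for the pursuer and singles out the corner as the one state where no steering error can be tolerated over a long horizon.

The bound~\eqref{eq:height} depends on $\nu\le1$: a faster evader can close in along the axis on a reversing pursuer. We have not determined whether other moving sets would shorten the solution for $\nu>1$ \citep{ruiz2026b} or for the differential-drive pursuer \citep{ruiz2027}.

\appendix
\section{Proof of Lemma~\ref{lem:relay}}\label{app:relay}
We use the following theorem \citep[\S7]{filippov1988}. If $F(t,\mathbf z)$ is upper semicontinuous on $[0,\infty)\times\mathbb R^2$ with nonempty compact convex values, then $\dot{\mathbf z}\in F(t,\mathbf z)$ has an absolutely continuous solution from every initial state, and the solution can be continued as long as it stays bounded.

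\begin{proof}
With $\varsigma=-\omega$, the relay is the inclusion
\[
\dot\x=\uu(t)+(0,1)+\varsigma\,(-y,x),\qquad\varsigma\in\Sign(x).
\]
In the variable $\mathbf z=\x-\int_0^t\uu$ it has the form just stated. Since $\frac{d}{dt}\|\x\|\le2$, there is a solution on $[0,\infty)$. Every solution has $\dot y=u_y+1+|x|\ge0$, so $y\ge y_0>0$, and $\omega=(\dot x-u_x)/y$ is measurable. For two solutions with the same $\uu$,
\[
\frac12\frac{d}{dt}\|\x_1-\x_2\|^2=-y_1y_2\,(\varsigma_1-\varsigma_2)\Bigl(\frac{x_1}{y_1}-\frac{x_2}{y_2}\Bigr)\le0,
\]
because $\varsigma_i\in\Sign(x_i/y_i)$ and $\Sign$ is monotone. Hence the restriction of $\uu$ to $[0,s]$ determines $\x$ on $[0,s]$, and with it $\omega$ a.e.\ on $[0,s]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:feedback}(ii)}\label{app:feedback}
We apply~\eqref{eq:key} with the root of $G$ as the clock. As in \citet{ruiz2026b}, the margin $G_\tau$ needs to be controlled only when it is small.

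\begin{proof}
Write $g=G_\tau(\tau;\x)$ and let $\tau(0)=W(\x_0)$, so that $G=0<g$ initially by Proposition~\ref{prop:dart}. By~\eqref{eq:key}, playing $\uu=\nu\,\n(\tau)$ while $\tau$ follows this simple root amounts to
\begin{equation}\label{eq:clock}
1+\dot\tau=-\frac{(1+v)S+(1+\omega)\psi}{g}.
\end{equation}
For a given pursuer control, \eqref{eq:dyn} and~\eqref{eq:clock} form a Carath\'eodory system for $(\x,\tau)$ that is locally Lipschitz on $\{g>0\}$. It has a unique maximal solution, along which $G=0$.

Follow this solution while $x\ge0$ and $0\le\tau\le\tau_I$. By Proposition~\ref{prop:dart}(ii), $\x\in\Eset$ and $\tau=W(\x)<\tau_I$. So $\psi\ge0$ and $\dot\tau\le-1$. Where $x=0$ we have $y=y_D<\nu C$, so $\dot x>0$ a.e.\ nearby, and $x$ cannot become negative. On $\{G=0\}$ we have $G_{\tau\tau}=-q$ and $yS-xC=C-q$. With $q>0$ and~\eqref{eq:clock}, this gives
\[
\dot g=-q(1+\dot\tau)+(1+v)C-(1+\omega)(C-q)\ge(1+\omega)\Bigl(\frac{q\psi}{g}-1\Bigr).
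\]
Here $\psi=\nu-S-g$, and both $q$ and $\nu-S$ have positive lower bounds on $[0,\tau_I]$. So $\dot g\ge0$ whenever $g$ is below a fixed positive constant, and $g$ stays bounded away from $0$. The solution therefore continues until $\tau=0$, which happens at a time $t_1\le W(\x_0)$, and for a short time beyond.

At $t_1$ the state is on the right edge of $K$, with $\|\x\|=\psi=\nu-\sin\alpha-g$. By~\eqref{eq:dyn},
\[
\frac{d}{dt}(x\cos\alpha-y\sin\alpha)\ge\nu\cos\tau-\sin\alpha-\|\x\| .
\]
The right side is continuous and equals $g>0$ at $t_1$. The state thus leaves $K$ immediately after $t_1$, and $t_f=t_1\le W(\x_0)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bardi and Capuzzo-Dolcetta(1997)]{bardi1997}
Bardi M, Capuzzo-Dolcetta I (1997) Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations. Birkh\"auser, Boston

\bibitem[Elliott and Kalton(1972)]{elliott1972}
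Elliott RJ, Kalton NJ (1972) The existence of value in differential games. Mem Amer Math Soc 126

\bibitem[Filippov(1988)]{filippov1988}
Filippov AF (1988) Differential Equations with Discontinuous Righthand Sides. Kluwer, Dordrecht

\bibitem[Isaacs(1965)]{isaacs1965}
Isaacs R (1965) Differential Games. Wiley, New York

\bibitem[Krasovskii and Subbotin(1988)]{krasovskii1988}
Krasovskii NN, Subbotin AI (1988) Game-Theoretical Control Problems. Springer, New York

\bibitem[Lewin and Breakwell(1975)]{lewin1975}
Lewin J, Breakwell JV (1975) The surveillance-evasion game of degree. J Optim Theory Appl 16:339--353

\bibitem[Lewin and Olsder(1979)]{lewin1979}
Lewin J, Olsder GJ (1979) Conic surveillance evasion. J Optim Theory Appl 27:107--125

\bibitem[Reeds and Shepp(1990)]{reeds1990}
Reeds JA, Shepp LA (1990) Optimal paths for a car that goes both forwards and backwards. Pacific J Math 145:367--393

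\bibitem[Ruiz(2026a)]{ruiz2026a}
Ruiz U (2026a) Minimum-time escape from the conic field of view of a Reeds--Shepp pursuer: classification and game value for a slower or equally fast evader. arXiv:2610.27629

\bibitem[Ruiz(2026b)]{ruiz2026b}
Ruiz U (2026b) Minimum-time escape from the conic field of view of a Reeds--Shepp pursuer: the faster evader. arXiv:2610.38125

\bibitem[Ruiz(2027)]{ruiz2027}
Ruiz U (2027) Minimum-time escape from the conic field of view of a differential-drive pursuer. arXiv:2612.40310
\end{thebibliography}

\end{document}
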